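\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\WW}{\mathcal{W}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\wH}{\widehat H}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\conv}{conv}

\begin{document}
\title{Fair PCA with Three Groups:\\ Exact Solution via an Eigenvalue Mountain Pass}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fair PCA seeks a rank-$r$ projection that minimizes the largest reconstruction loss among several groups. For two groups, Shen, Davis, Lu and Bai (2025) showed that the optimal loss is the maximum, over all weightings of the groups, of the eigenvalue sum $\phi=\lambda_1+\dots+\lambda_r$. For three groups this fails on an open set of data, because the real joint numerical range is not convex. We show that the optimal loss can still be read from eigenvalues. Whenever the maximum of $\phi$ is too small, the optimal loss is the height of the lowest mountain pass of the next sum, $\psi=\lambda_1+\dots+\lambda_{r-1}+\lambda_{r+1}$, between the maximizer of $\phi$ and the boundary of the triangle of weights. A straight path is always optimal, and the basin below the pass is convex. The optimal loss can therefore be computed by golden-section searches, at a cost that does not grow with $r$. We also prove that it is at most $3/2$ times the maximum of $\phi$, and that this constant is attained in every dimension.
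\end{abstract}

\section{Introduction}

\paragraph{Fair PCA and eigenvalue optimization.}
A subspace chosen by principal component analysis (PCA) may fit one part of a population much better than another. The Fair PCA (FPCA) model of \citet{Samadi} counters this by minimizing the largest group loss. For two groups, \citet{Shen} observed that the attainable pairs of losses form a convex joint numerical range. They deduced that the model is solved by maximizing a concave function $\phi(t)$, the sum of the $r$ smallest eigenvalues of a weighted loss matrix $H(t)$.

Their concluding remarks state that the method extends to three groups, by a convexity theorem of \citet{Gutkin}. That theorem concerns complex vectors. For real projections, $\max\phi$ is only the value of the semidefinite relaxation, which can be strictly too small for three groups \citep{Tanti}. We ask what remains of the method in this situation: \emph{when maximizing $\phi$ gives the wrong answer, can the right answer still be obtained from the eigenvalues of $H(t)$?}

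\paragraph{Earlier work on three or more groups.}
One line of work is algorithmic. \citet{Tanti} match the relaxation for three groups by adding one dimension. Without extra dimensions, they solve the problem for $k$ groups in time $n^{O(k+r^2)}$. \citet{Song} approximate a related min--max problem in time exponential in a polynomial of $r$. For $r=1$, \citet{NRT} show that the relaxation loses a factor of order $\log k$ at worst. \citet{CDRS} give topological conditions under which such relaxations are exact.

A second line concerns three quadratic forms, which is the case $r=1$. \citet{ChenYuan} show that if the maximum of three forms is nonnegative, then some convex combination has at most one negative eigenvalue. \citet{AiZhang} characterize the duality gap of the two-trust-region problem, and our Lemma~\ref{lem:face} is an analogue of their criterion. \citet{AL} compute the homology of a system of quadratic inequalities from the inertia and eigenvector bundles of its linear combinations. With that theory, \citet{BD} relate the absence of common zeros of three forms to hyperbolicity of their determinant. For $r=1$, the convex basin found below is a counterpart of their hyperbolicity cone. We know of no earlier exact eigenvalue formula for the three-group problem with general $r$.

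\paragraph{Contributions.}
Our results hold for all dimensions $1\le r<n$.
\begin{itemize}
\setlength{\itemsep}{0pt}
\item We answer the question affirmatively. Let $t_*$ maximize $\phi$ on the triangle $\Delta$ of weights. The optimal loss is $\phi(t_*)$ if $\lambda_r<\lambda_{r+1}$ at $t_*$. Otherwise it is
\[
\min_{u\in\partial\Delta}\ \max_{t\in[t_*,u]}\
\big(\lambda_1+\dots+\lambda_{r-1}+\lambda_{r+1}\big)\big(H(t)\big).
\]
No genericity is assumed. The formula comes from a separation theorem for the nonconvex joint numerical range, which also covers other convex fairness criteria and the requirement of exactly equal losses.
\item We show that the basin of the new eigenvalue sum around $t_*$ is convex at every level up to the optimal loss. Given $t_*$, this yields the optimal loss to additive accuracy $\varepsilon$ from $O(\varepsilon^{-1}\log\varepsilon^{-1})$ eigenvalue problems of size $n$, when losses are scaled to $[0,1]$.
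\item We find the exact worst-case ratio of the optimal loss to $\max\phi$. It is $3/2$ for three groups, and $1+\cos(\pi/k)$ for $k=4,5$ groups.
\end{itemize}

\paragraph{Organization.}
Section~\ref{sec:model} sets up the model. Section~\ref{sec:pass} proves the formula and the convexity of the basin. Section~\ref{sec:alg} gives the algorithm and the sharp ratios. Section~\ref{sec:ex} works out examples, and Section~\ref{sec:end} concludes.

\paragraph{Notations.}
We write $\lambda_i(\cdot)$ for the $i$-th smallest eigenvalue, $\one$ for the vector of ones, and $e_i$ for a coordinate vector. Inequalities between vectors are componentwise. The set of real orthogonal projections of rank $r$ in $\RR^n$ is $\PP$. For $z\in\RR^2$ we put
\[
\Gamma(z)=\begin{bmatrix}z_1&z_2\\ z_2&-z_1\end{bmatrix}.
\]

\section{Fair PCA with three groups}\label{sec:model}

\paragraph{The model.}
Let group $i$ have data matrix $D_i\in\RR^{m_i\times n}$. Put $C_i=D_i^TD_i/m_i$ and $H_i=\gamma_iI-C_i$, where $\gamma_i$ is the mean of the $r$ largest eigenvalues of $C_i$. As shown by \citet{Shen}, the reconstruction loss of group $i$ under $P\in\PP$ is
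\[
y_i(P)=\Tr(H_iP)\ge0 .
\]
Every symmetric $H$ whose $r$ smallest eigenvalues sum to zero is such a loss matrix. To see this, take $C=\gamma I-H\succeq0$ and use the $2n$ rows of $\pm\sqrt n\,C^{1/2}$ as data.

The joint numerical range and the optimal loss are
\[
\WW=\{y(P):P\in\PP\}\subset\RR^3,\qquad f_*=\min_{y\in\WW}\ \max\{y_1,y_2,y_3\}.
\]

\paragraph{Two eigenvalue sums.}
Let $\Delta=\{t\in\RR^3:t\ge0,\ \one^Tt=1\}$. Its interior and its boundary $\partial\Delta$ are taken in the plane $\one^Tt=1$. Define $H(t)=\sum_it_iH_i$ and
\[
\phi(t)=\sum_{j=1}^r\lambda_j(H(t)),\qquad
\psi(t)=\sum_{j=1}^{r-1}\lambda_j(H(t))+\lambda_{r+1}(H(t)).
\]
Ky Fan's principle \citep{Fan} gives $\phi(t)=\min_{y\in\WW}t^Ty$. By the minimax theorem,
\begin{equation}\label{eq:relax}
\phi_*:=\max_{t\in\Delta}\phi(t)=\min_{y\in\conv\WW}\ \max_iy_i\ \le\ f_* .
\end{equation}
Since $\conv\PP=\{X:0\preceq X\preceq I,\ \Tr X=r\}$, the number $\phi_*$ is the value of the semidefinite relaxation. Example~\ref{ex:sharp} has $\phi_*<f_*$ for every $n$ and $r$. Both numbers are continuous in the data, so the gap persists under small perturbations.

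\paragraph{The additive compound.}
In the proofs we use the symmetric operator $\wH$ on $\bigwedge^r\RR^n$ given by
\[
\wH(v_1\wedge\dots\wedge v_r)=\sum_jv_1\wedge\dots\wedge Hv_j\wedge\dots\wedge v_r .
\]
It depends linearly on $H$, and its eigenvalues are the sums of $r$ eigenvalues of $H$ with distinct indices. Let $x_P$ be the wedge product of an orthonormal basis of the range of $P\in\PP$. Then $x_P$ is a unit vector, and
\begin{equation}\label{eq:compound}
x_P^T\wH(t)x_P=t^Ty(P),\qquad \phi(t)=\lambda_1(\wH(t)),\qquad \psi(t)=\lambda_2(\wH(t)).
\end{equation}
In general most unit vectors are not of the form $x_P$, so \eqref{eq:compound} does not by itself reduce the problem to $r=1$.

\section{Mountain pass and hidden convexity}\label{sec:pass}

\subsection{Where convexity fails}

For an orthogonal matrix $Q=[q_1,\dots,q_n]$ and $z\in\RR^2$, let
\[
P_Q(z)=\sum_{j<r}q_jq_j^T+\tfrac12\,[q_r,q_{r+1}]\,\big(I+\Gamma(z)\big)\,[q_r,q_{r+1}]^T .
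\]
This matrix is affine in $z$ and belongs to $\PP$ when $\|z\|=1$. We call $Q$ an \emph{eigenbasis at $t$} if $H(t)q_j=\lambda_j(H(t))q_j$ for all $j$. In that case
\begin{equation}\label{eq:circle}
t^Ty(P_Q(z))\le\psi(t)\qquad\text{for }\|z\|=1 .
\end{equation}
The map $\pi(y)=(y_1-y_3,\,y_2-y_3)$ records the disparities between the groups, and its kernel is spanned by $\one$. Let $E_Q$ be the closed plane curve traced by $\pi(y(P_Q(z)))$ as $z$ runs around the unit circle. It is an ellipse, possibly degenerate.

We call $(\bar y,t_*)\in\conv\WW\times\Delta$ a \emph{gap pair} if $t_*^T\bar y=\phi(t_*)$ and no $y\in\WW$ satisfies $y\le\bar y$. Thus $\bar y$ lies on the lower boundary of the relaxation, and no projection matches it.

\begin{lemma}\label{lem:face}
Let $(\bar y,t_*)$ be a gap pair and $Q$ an eigenbasis at $t_*$. Then $t_*$ is interior to $\Delta$, the eigenvalue $\lambda_r(H(t_*))$ equals $\lambda_{r+1}(H(t_*))$ and has multiplicity exactly two, and $E_Q$ is a nondegenerate ellipse with $\pi(\bar y)$ strictly inside.
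\end{lemma}

\begin{proof}
Let $\mathcal G$ be the set of minimizers of $\Tr(H(t_*)P)$ over $\PP$. Then $\bar y\in\conv y(\mathcal G)$ and $\bar y\notin y(\mathcal G)$. Both $\bar y$ and $y(\mathcal G)$ lie in the plane $t_*^Ty=\phi(t_*)$, on which $\pi$ is injective. Hence $\pi(\bar y)$ lies in the convex hull of $\pi(y(\mathcal G))$ but not in the set itself.

In particular $\mathcal G$ is not a single point, so $\lambda_r=\lambda_{r+1}$. Let $m$ be the multiplicity of this eigenvalue. The elements of $\mathcal G$ are the sums of a fixed projection and an arbitrary projection of a fixed rank $s$, with $0<s<m$, inside the eigenspace. So $\pi(y(\mathcal G))$ is a translate of the joint $s$-numerical range of two real symmetric $m\times m$ matrices. Such a range is convex for $m\ge3$ \citep{AuTsing}. Therefore $m=2$ and $\pi(y(\mathcal G))=E_Q$. A degenerate ellipse is convex, so $E_Q$ is nondegenerate and surrounds $\pi(\bar y)$.

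Finally, suppose that the $i$-th entry of $t_*$ is zero. The half-line $\{\bar y-\tau e_i:\tau\ge0\}$ then stays in the plane above, and its image under $\pi$ meets $E_Q$. This gives a point of $\WW$ below $\bar y$, a contradiction.
\end{proof}

\subsection{A separation theorem}

For a compact convex set $S\subset\RR^3$ of acceptable loss vectors, let $h_S(t)=\max_{p\in S}t^Tp$. If $S$ contains a point of $\conv\WW$, no plane separates it strictly from $\WW$. The next theorem nevertheless decides whether some projection does as well as a point of $S$. Its proof deforms an ellipse, a classical device in the study of numerical ranges.

\begin{theorem}\label{thm:sep}
Let $(\bar y,t_*)$ be a gap pair, and let $S$ be a compact convex set containing $\bar y$. The following are equivalent.
\begin{enumerate}
\setlength{\itemsep}{0pt}
\item[(i)] There are $P\in\PP$ and $p\in S$ with $y(P)\le p$.
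\item[(ii)] $\psi\le h_S$ on some segment $[t_*,u]$ with $u\in\partial\Delta$.
\item[(iii)] $\psi\le h_S$ on some continuous path in $\Delta$ from $t_*$ to $\partial\Delta$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{(i) implies (ii).} Put $x=x_P$. By Lemma~\ref{lem:face}, the smallest eigenvalue of $\wH(t_*)$ is multiple, so it has a unit eigenvector $v$ orthogonal to $x$. The linear functions
\[
\alpha(t)=x^T\wH(t)v,\qquad \beta(t)=v^T\wH(t)v-t^T\bar y
\]
both vanish at $t_*$. By \eqref{eq:compound} and the Courant--Fischer theorem, applied to the span of $x$ and $v$,
\begin{equation}\label{eq:test}
\psi(t)\le\lambda_{\max}\begin{bmatrix}t^Ty(P)&\alpha(t)\\ \alpha(t)&t^T\bar y+\beta(t)\end{bmatrix}.
\end{equation}
Choose $d\ne0$ in $\RR^3$ with $\one^Td=0$ and $\alpha(d)=0$, and choose its sign so that $\beta(d)\le0$. Let $u$ be the point where the ray from the interior point $t_*$ in direction $d$ meets $\partial\Delta$. On $[t_*,u]$ the matrix in \eqref{eq:test} is diagonal, with entries at most $t^Tp$ and $t^T\bar y$. Both are at most $h_S(t)$.

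\emph{(ii) implies (iii)} trivially.

\emph{(iii) implies (i).} Suppose that (i) fails. Let $T=\{t\in\Delta:\psi(t)\le h_S(t)\}$. Call $(Q,p)$ \emph{admissible at $t$} if $Q$ is an eigenbasis at $t$, $p\in S$, and $t^Tp\ge\psi(t)$. Admissible pairs exist at every $t\in T$.

For an admissible pair, $\pi(p)$ is not on $E_Q$. Otherwise $y(P_Q(z))=p+\kappa\one$ for some unit vector $z$ and real $\kappa$. Multiplying by $t^T$ and using \eqref{eq:circle} gives $\kappa\le0$, so (i) would hold. We may therefore define $\omega(Q,p)$ as the absolute value of the winding number of $E_Q$ around $\pi(p)$. It is locally constant in $(Q,p)$.

This number depends only on $t$. Indeed, for fixed $t$ the admissible $p$ form a convex set. The eigenbases at $t$ form a coset of a product of orthogonal groups, so any two are joined by a path of eigenbases after changing the signs of some columns. A change of signs either preserves $E_Q$ or reverses its direction.

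The resulting function $\omega(t)$ is locally constant on $T$. For if $t_j\to t$ in $T$, then any admissible pairs at $t_j$ have a convergent subsequence, whose limit is admissible at $t$.

Since $\psi(t_*)=\phi(t_*)=t_*^T\bar y$, the choice $p=\bar y$ is admissible at $t_*$. Lemma~\ref{lem:face} gives $\omega(t_*)=1$. By (iii), $\omega(u)=1$ for some $u\in T$ with a zero entry $u_i$. Let $(Q,p)$ be admissible at $u$. Every half-line starting at $\pi(p)$ meets $E_Q$, so
\[
y(P_Q(z))=p-\tau e_i+\kappa\one
\]
for some unit vector $z$, some $\tau\ge0$ and some real $\kappa$. Multiplying by $u^T$ gives $\kappa\le\psi(u)-u^Tp\le0$. Thus (i) holds, a contradiction.
\end{proof}

\subsection{The optimal loss}

For a maximizer $t_*$ of $\phi$ on $\Delta$ and a point $u\in\partial\Delta$, define
\[
\psi_u(s)=\psi\big((1-s)t_*+su\big),\qquad R(u)=\max_{s\in[0,1]}\psi_u(s).
\]

\begin{theorem}\label{thm:main}
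Let $t_*$ be any maximizer of $\phi$ on $\Delta$, and let $Q$ be an eigenbasis at $t_*$.
\begin{enumerate}
\item[(a)] We have $f_*>\phi_*$ if and only if $t_*$ is interior, $\lambda_r=\lambda_{r+1}$ at $t_*$ with multiplicity exactly two, and $E_Q$ does not pass through the origin. In this case $t_*$ is the only maximizer.
\item[(b)] If $\lambda_r=\lambda_{r+1}$ at $t_*$, and in particular if $f_*>\phi_*$, then
\begin{equation}\label{eq:main}
f_*=\min_{u\in\partial\Delta}\ \max_{t\in[t_*,u]}\psi(t).
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{eq:relax} there is $\bar y\in\conv\WW$ with $\max_i\bar y_i=\phi_*$. Then $\phi_*\le t_*^T\bar y\le\phi_*$. If $t_*$ is interior, this forces $\bar y=\phi_*\one$.

(a) If $f_*>\phi_*$, then $(\bar y,t_*)$ is a gap pair, and the three conditions follow from Lemma~\ref{lem:face}. Conversely, assume the three conditions and suppose $y(P)\le\phi_*\one$. Then $P$ minimizes $\Tr(H(t_*)P)$, so $P=P_Q(z)$ for a unit vector $z$. Also $y(P)=\phi_*\one$, because $t_*$ is interior. Hence $E_Q$ passes through the origin, a contradiction.

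For uniqueness, let $t\in\Delta\setminus\{t_*\}$. The function $(t-t_*)^Ty$ is a nonzero linear function of $\pi(y)$. As $E_Q$ surrounds the origin, this function is negative at some $y=y(P_Q(z))$. Then $\phi(t)\le t^Ty<t_*^Ty=\phi_*$.

(b) Both sides of \eqref{eq:main} are at least $\phi_*$. For $c\ge\phi_*$, the cube $S=[0,c]^3$ contains $\bar y$, and $h_S=c$ on $\Delta$. If $f_*>\phi_*$, Theorem~\ref{thm:sep} says that $f_*\le c$ exactly when $R(u)\le c$ for some $u$. This is \eqref{eq:main}.

If $f_*=\phi_*$, we need a point $u$ with $R(u)\le\phi_*$. When $t_*\in\partial\Delta$, take $u=t_*$. Otherwise repeat the proof that (i) implies (ii) with $c=\phi_*$. That proof used the gap pair only to know that $t_*$ is interior, that $\lambda_r=\lambda_{r+1}$ there, and that $t_*^T\bar y=\phi(t_*)$.
\end{proof}

Adding the same multiple of $I$ to each $H_i$ shifts $f_*$, $\phi$ and $\psi$ equally. So Theorem~\ref{thm:main} holds for any three real symmetric matrices.

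With three groups, a min--max solution need not equalize the losses. The best projection that does equalize them is found by allowing negative weights.

\begin{corollary}\label{cor:equal}
Suppose that $\phi$ attains its maximum over the plane $\one^Tt=1$ at a point $t_*$ where $\lambda_r=\lambda_{r+1}$. Then
\[
\min\{y_1(P):\ P\in\PP,\ y_1(P)=y_2(P)=y_3(P)\}
=\min_{\one^Td=0,\ \|d\|=1}\ \sup_{s\ge0}\ \psi(t_*+sd),
\]
where the left side is $+\infty$ if no such projection exists.
\end{corollary}

\begin{proof}
Exhaust the plane by increasing triangles with $t_*$ in their interiors. Apply \eqref{eq:main} to the three matrices $H(t)$ at the vertices of each triangle. Each side is the minimum of a continuous function on a fixed compact set, namely $\PP$ or the circle of directions $d$. These functions increase with the triangle, so their minima converge to the minima of their pointwise limits. The limit on $\PP$ is $y_1(P)$ if the three losses are equal, and $+\infty$ otherwise.
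\end{proof}

The maximum can also be replaced by other fairness criteria. Let $F:\RR^3_+\to\RR\cup\{+\infty\}$ be nondecreasing, with compact convex sublevel sets, and put
\[
G(t,a)=\inf\{F(p):p\ge0,\ t^Tp\ge a\}.
\]
For instance, the $\ell_p$ norm has $G(t,a)=a/\|t\|_q$ for $a\ge0$, where $1/p+1/q=1$. Among the minimizers of $F$ on $\conv\WW$, let $\bar y$ have the least coordinate sum. No other point of $\conv\WW$ lies below $\bar y$, so convex separation gives $t_*\in\Delta$ with $t_*^T\bar y=\phi(t_*)$.

\begin{corollary}\label{cor:general}
Either $\min_{\WW}F=F(\bar y)$, or
\[
\min_{y\in\WW}F(y)=\inf_{u\in\partial\Delta}\ \sup_{t\in[t_*,u]}G\big(t,\psi(t)\big).
\]
\end{corollary}

\begin{proof}
If $\min_\WW F>F(\bar y)$, then $(\bar y,t_*)$ is a gap pair. For real $c\ge F(\bar y)$, take $S=\{F\le c\}$. By compactness, $\psi(t)\le h_S(t)$ is equivalent to $G(t,\psi(t))\le c$. Theorem~\ref{thm:sep} shows that $\min_\WW F\le c$ if and only if the supremum is at most $c$ for some $u$. Both statements fail at $c=F(\bar y)$, and the formula follows.
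\end{proof}

\subsection{Hidden convexity}

The function $\psi$ is in general neither convex nor concave. However, it cannot oscillate much along a line. The proof is a standard orthogonality argument for forms with one negative square.

\begin{lemma}\label{lem:five}
There are no five points, in order on a line, at which the values of $\psi$ are successively $\ge c$, $<c$, $\ge c$, $<c$, $\ge c$.
\end{lemma}

\begin{proof}
Write $\wH=A+sB$ along the line, and suppose the pattern occurs at $s_1<\dots<s_5$. The eigenvalues and eigenvectors of $A+sB$ can be chosen analytic in $s$ \citep{Rellich}, so $\psi$ has finitely many analytic pieces on $[s_1,s_5]$. We can thus choose $c'$, with $\max\{\psi(s_2),\psi(s_4)\}<c'<c$, that is taken only at points inside a piece where $\psi'\neq0$.

There are then $\tau_1\in(s_1,s_2)$ and $\tau_2\in(s_4,s_5)$ with $\psi(\tau_j)=c'$ and $\psi'(\tau_1)<0<\psi'(\tau_2)$. The corresponding unit eigenvectors $x_j$ satisfy $x_j^TBx_j=\psi'(\tau_j)$. For $M=A+s_3B-c'I$ we have
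\[
Mx_j=(s_3-\tau_j)Bx_j .
\]
Hence $x_j^TMx_j<0$ for $j=1,2$. Symmetry of $M$ gives $(\tau_2-\tau_1)x_1^TBx_2=0$, so $x_1^TMx_2=0$. Thus $M$ has two negative eigenvalues. This means $\psi(s_3)<c'$, a contradiction.
\end{proof}

\begin{theorem}\label{thm:basin}
Suppose $f_*>\phi_*$, and let $t_*$ be the maximizer of $\phi$ on $\Delta$. For $c>\phi_*$, let $K_c$ be the connected component of $\{t\in\Delta:\psi(t)<c\}$ that contains $t_*$.
\begin{enumerate}
\item[(a)] If $c\le f_*$, then $K_c$ is convex and does not meet $\partial\Delta$. If $c>f_*$, then $K_c$ meets $\partial\Delta$.
\item[(b)] For each $u\in\partial\Delta$ there are $0<a\le b\le1$ such that $\psi_u$ is strictly increasing on $[0,a]$, at least $f_*$ on $[a,b]$, and strictly decreasing on $[b,1]$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) The case $c>f_*$ follows from \eqref{eq:main}. Let $c\le f_*$. If $K_c$ met $\partial\Delta$, some path from $t_*$ to $\partial\Delta$ would have $\psi\le c'$ with $\phi_*\le c'<f_*$. This contradicts Theorem~\ref{thm:sep} for $S=[0,c']^3$.

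Now take two points of $K_c$, and extend the segment between them to $\partial\Delta$ at both ends. Each extension contains a point with $\psi\ge c$, since $K_c$ does not meet $\partial\Delta$. By Lemma~\ref{lem:five}, the segment itself contains no such point. So it lies in $K_c$.

(b) We first show that $\{s:\psi_u(s)\ge c\}$ is an interval for each $c\le f_*$. If $c>\phi_*$, then $\psi(t_*)<c$, and by \eqref{eq:main} the opposite ray from $t_*$ contains a point with $\psi\ge c$. The claim follows from Lemma~\ref{lem:five}. If $c\le\phi_*$, then $\wH(t_*)-cI\succeq0$. Whenever $\psi(t)\ge c$, the form $\wH(t)-cI$ is positive semidefinite on a hyperplane. This property then holds on all of $[t_*,t]$, so $\psi\ge c$ there.

Let $[a,b]$ be the interval for $c=f_*$. It is nonempty by \eqref{eq:main}. By the claim, $\psi_u$ is nondecreasing on $[0,a]$ and nonincreasing on $[b,1]$.

It remains to exclude an interval on which $\psi_u$ equals a constant $c<f_*$. In that event $\det(\wH(t)-cI)$ vanishes on the whole line. Evaluating at $t_*$ gives $c\ge\phi_*$. At the point $t$ with parameter $a$, the only eigenvalue below $f_*$ is $\phi(t)$. So $c=\phi(t)<\phi_*$ by Theorem~\ref{thm:main}(a), a contradiction.
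\end{proof}

\paragraph{Geometric interpretation.}
When $f_*>\phi_*$, the graphs of $\phi$ and $\psi$ touch at $t_*$. The summit of $\phi$ is then the bottom of a basin of $\psi$. If the basin is filled with water, the lake stays convex until it overflows or reaches the edge of the triangle, and this happens at height $f_*$.

\section{Algorithm}\label{sec:alg}

\subsection{Line searches for the optimal loss}

Theorem~\ref{thm:basin}(b) allows a derivative-free search along each ray. Algorithm~\ref{alg} combines such searches with a grid of directions.

\begin{algorithm}[H]
\caption{EigPass}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $H_1,H_2,H_3$; the dimension $r$; an integer $N\ge1$; a tolerance $\delta>0$.
\ENSURE an approximation $\widehat f$ of $f_*$.
\STATE Find a maximizer $t_*$ of the concave function $\phi$ on $\Delta$.
\STATE If a condition of Theorem~\ref{thm:main}(a) fails, return $\phi(t_*)$.
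\STATE Divide each edge of $\Delta$ into $N$ equal parts.
\FOR{each of the $3N$ division points $u$}
\STATE Run golden-section search for a maximum of $\psi_u$ on $[0,1]$, until the bracket has length at most $\delta$. Let $\rho(u)$ be the largest value evaluated.
\ENDFOR
\STATE Return $\widehat f=\min_u\rho(u)$.
\end{algorithmic}
\end{algorithm}

Let $L$ be the largest loss of any group under any $P\in\PP$, so that $0\preceq\wH(t)\preceq LI$ on $\Delta$.

\begin{theorem}\label{thm:alg}
If Algorithm~\ref{alg} stops at step 2, it returns $f_*$. Otherwise
\[
-L\delta\ \le\ \widehat f-f_*\ \le\ \min\Big\{\frac LN,\ \frac{L^2}{N^2(f_*-\phi_*)}\Big\}.
\]
\end{theorem}

\begin{proof}
The first claim is Theorem~\ref{thm:main}(a). Assume now that $f_*>\phi_*$.

For the lower bound, fix $u$ and let $[a,b]$ be as in Theorem~\ref{thm:basin}(b). If the search evaluates a point of $[a,b]$, then $\rho(u)\ge f_*$. Otherwise consider two evaluated points $s<s'$. If $\psi_u(s)\le\psi_u(s')$, then $s<a$. If $\psi_u(s)\ge\psi_u(s')$, then $s'>b$. So every bracket contains $[a,b]$. Since $\psi_u$ is $L$-Lipschitz, $\rho(u)\ge f_*-L\delta$.

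For the upper bound, use \eqref{eq:test} with an optimal $P$ and $\bar y=\phi_*\one$. The proof of Theorem~\ref{thm:sep} gives $u_0\in\partial\Delta$ with $\alpha(u_0)=0$ and $\beta(u_0)\le0$. As $\beta$ is linear, one endpoint $u$ of a grid interval containing $u_0$ has $\beta(u)\le0$. It also has $|\alpha(u)|\le\|\wH(u)-\wH(u_0)\|\le L/N$. Both inequalities persist on $[t_*,u]$, and therefore
\begin{equation}\label{eq:grid}
\widehat f\le R(u)\le\lambda_{\max}\begin{bmatrix}f_*&L/N\\ L/N&\phi_*\end{bmatrix}
\le f_*+\min\Big\{\frac LN,\ \frac{L^2}{N^2(f_*-\phi_*)}\Big\}.
\end{equation}
\end{proof}

We add two remarks.
\begin{enumerate}
\item Steps 3--7 cost $O(n^3N\log(1/\delta))$ operations for any $r$, since the compound matrix is never formed. Accuracy $\varepsilon L$ needs $N=O(1/\varepsilon)$ uniformly in the data, and $N=O(\varepsilon^{-1/2})$ for fixed data. The theorem treats steps 1--2 and the eigenvalue computations as exact.

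\item A projection can be recovered on each segment $[t_*,u]$ by following the ellipse $E_Q$, which surrounds the origin at $t_*$. If it still does so at $u$, where $u_i=0$, intersect it with the half-line spanned by $-\pi(e_i)$. The corresponding $P_Q(z)$ has largest loss $u^Ty(P_Q(z))\le R(u)$.

Otherwise, bisect the segment according to whether $E_Q$ surrounds the origin. Suppose that $\lambda_r$ and $\lambda_{r+1}$ are separated from the other eigenvalues at the limit point. Then the ellipse varies continuously there, so it passes through the origin. This gives a projection with three equal losses, at most $R(u)$ by \eqref{eq:circle}. The best of the $3N$ projections satisfies the upper bound in \eqref{eq:grid}. Only this bisection needs the separation assumption.
\end{enumerate}

\subsection{The cost of stopping at the relaxation}

We next determine how far $\phi_*$ can be from $f_*$. The definitions of Section~\ref{sec:model} and the relation \eqref{eq:relax} apply to any number $k$ of groups.

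\begin{theorem}\label{thm:ratio}
For $k\in\{3,4,5\}$ groups and all $1\le r<n$,
\[
\phi_*\le f_*\le\big(1+\cos(\pi/k)\big)\,\phi_* ,
\]
and the constant is best possible. In particular, $f_*\le\frac32\phi_*$ for three groups.
\end{theorem}

\begin{proof}
We begin with the rank reduction of \citet{Pataki} and \citet{Tanti}. Let $X$ be an extreme point of $\{X\in\conv\PP:\Tr(H_iX)\le\phi_*\text{ for all }i\}$. Suppose that $X$ has at least three eigenvalues in $(0,1)$. The symmetric matrices supported on the span of their eigenvectors form a space of dimension at least $6>k$. So this space contains $Y\ne0$ with $\Tr Y=0$ and all $\Tr(H_iY)$ equal. For small $\eta$, both $X\pm\eta Y$ lie in $\conv\PP$. By \eqref{eq:relax} the common value of $\Tr(H_iY)$ is zero, which contradicts extremality.

Since $\Tr X$ is an integer, $X$ has either no fractional eigenvalue or exactly two. In the first case $f_*=\phi_*$. In the second,
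\[
X=P_0+VZV^T,
\]
where $P_0$ is a projection of rank $r-1$, the two columns of $V$ are orthonormal with $P_0V=0$, and $Z\succ0$ has trace one. For a unit vector $\zeta\in\RR^2$, the projection $P_0+V\zeta\zeta^TV^T$ has losses $\zeta^TM_i\zeta$, where $M_i=V^TH_iV+\Tr(H_iP_0)I$. Thus $M_i\succeq0$ and $\Tr(M_iZ)\le\phi_*$. If $\phi_*=0$, all $M_i$ vanish and $f_*=0$. Otherwise scale so that $\phi_*=1$.

Let $\xi=(\cos\theta,\sin\theta)^T$, $w=(\cos2\theta,\sin2\theta)^T$ and $\zeta=Z^{1/2}\xi/\|Z^{1/2}\xi\|$. Each $Z^{1/2}M_iZ^{1/2}$ is positive semidefinite with trace at most one. Hence there are vectors $a_i,b\in\RR^2$, with $\|a_i\|\le1$ and $\|b\|<1$, such that
\[
\zeta^TM_i\zeta=\frac{\xi^TZ^{1/2}M_iZ^{1/2}\xi}{\xi^TZ\xi}\le\frac{1+a_i^Tw}{1+b^Tw}
\qquad\text{for all }\theta .
\]
For every $\theta$, some loss is at least $f_*$. Therefore
\[
\max_ia_i^Tw\ \ge\ (f_*-1)+f_*\,b^Tw\qquad\text{for all unit vectors }w .
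\]
We may assume $f_*>1$. The last inequality says that the polygon $\conv\{a_1,\dots,a_k\}$ contains the disc with center $f_*b$ and radius $f_*-1$.

A convex polygon with at most $k$ vertices has perimeter at most $2k\sin(\pi/k)$ if it lies in the unit disc, and at least $2k\varrho\tan(\pi/k)$ if it contains a disc of radius $\varrho$ \citep[Chap.~I]{Toth}. Hence $f_*-1\le\cos(\pi/k)$. For $k=3$, this is Euler's inequality between the inradius and circumradius of a triangle.

For sharpness, take $n=2$, $r=1$ and $H_i=I+\Gamma(a_i)$, where the $a_i$ are the vertices of a regular $k$-gon on the unit circle. The losses are $1+a_i^Tw$ with $\|w\|=1$. So $\phi_*=1$ and $f_*=1+\cos(\pi/k)$.
\end{proof}

\section{Examples}\label{sec:ex}

The following examples are solved in closed form. In the first two, $a_1,a_2,a_3$ are the vertices of an equilateral triangle on the unit circle. We use $z=\sum_it_ia_i$ as a coordinate on $\Delta$, so that $\partial\Delta$ is at distance $1/2$ from $z=0$.

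\begin{example}[A pass on the boundary]\label{ex:sharp}
For any $1\le r<n$, let
\[
H_i=0_{r-1}\oplus\big(I_2+\Gamma(a_i)\big)\oplus2I_{n-r-1}.
\]
Then $\phi=1-\|z\|$ and $\psi=1+\|z\|$. So $\phi_*=1$, and \eqref{eq:main} gives $f_*=3/2$. The constant $3/2$ is thus attained for every $n$ and $r$.
\end{example}

\begin{example}[An interior pass]
Let $n=3$, $r=1$ and $H_i=(I_2+\Gamma(a_i))\oplus(\frac32-e_1^Ta_i)$. Then
\[
\phi=1-\|z\|,\qquad \psi=\min\{1+\|z\|,\ \tfrac32-z_1\}.
\]
Every ray from the origin crosses the circle $\|z\|=1/4$, on which $\psi=5/4$. On the positive $z_1$-axis, $\psi$ never exceeds this value. Hence $f_*=5/4$, and indeed the vector $(1,0,1)^T/\sqrt2$ gives each group this loss. The best vector in the lowest eigenspace of $H(t_*)$ has largest loss $3/2$. So no choice among the eigenvectors of the double eigenvalue can repair the two-group method.
\end{example}

\begin{example}[Four groups]\label{ex:four}
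With four groups, $\phi$ and $\psi$ no longer determine $f_*$. Let $r=1$, $J=\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$, and
\[
\sigma_1=\Gamma(e_1)\otimes I_2,\qquad\sigma_2=\Gamma(e_2)\otimes I_2,\qquad\sigma_3=J\otimes J .
\]
These are anticommuting symmetric involutions. The Hopf map $x\mapsto(x^T\sigma_jx)_{j=1}^3$ sends the unit sphere of $\RR^4$ onto that of $\RR^3$. Let $b_1,\dots,b_4$ be unit vectors forming a regular tetrahedron, and put $M_i=I_4+\sum_jb_{ij}\sigma_j$. The two families $H_i=M_i\oplus2I_4$ and $H_i=M_i\oplus M_i$ both have
\[
\phi(t)=\psi(t)=1-\Big\|\sum_it_ib_i\Big\| .
\]
The first has $f_*=4/3$, since the tetrahedron has inradius $1/3$. The second has $f_*=1$, since its two blocks can be assigned antipodal points of the sphere.
\end{example}

\section{Concluding remarks}\label{sec:end}

For three groups, maximizing $\phi$ can underestimate the optimal loss by a factor of up to $3/2$. The maximizer is still the right starting point. It lies at the bottom of a convex basin of the next eigenvalue sum $\psi$, and the lowest way out of that basin has height exactly $f_*$.

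Two questions remain. Example~\ref{ex:four} shows that a formula for four groups must use more than $\phi$ and $\psi$, and we do not know whether further eigenvalue sums suffice. For six or more groups, the rank reduction in Theorem~\ref{thm:ratio} can leave three or more fractional eigenvalues, and we have not determined the exact worst-case ratio.

\end{document}
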